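# How far is a sub-Riemannian curve from being minimizing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth unit-speed horizontal curve is a normal sub-Riemannian extremal when its velocity avoids a certain flow-invariant distribution. We study curves which meet this condition only to a finite order $m$, through their *defect*: the length $t$ of a short arc minus the distance between its end-points. For every bracket-generating structure the defect is $O(t^{2m+1})$. Under a constant-rank condition on the jet of the curve, which is generic and is automatic on contact manifolds, we compute its leading term, an explicit positive multiple of $t^{2m+1}$. For generic curves in rank two and dimension $n$ the exponent is $2n-1$. In step two the exponent $2m+1$ is exact with no rank condition. An everywhere ample curve in corank $c$ is normal if and only if its defect is $o(t^{2c+3})$ at every time, and this exponent is optimal. Without such assumptions every rational exponent $\ge 3$ occurs, already for analytic curves of order one in dimension four.

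**Keywords:** sub-Riemannian geometry, normal extremal, geodesic curvature, distance expansion

**MSC 2020:** 53C17, 49K15, 58A30

## 1. Introduction

**Motivations.** Let $\gamma$ be a smooth unit-speed horizontal curve. Denote by $F_\bullet(\dot\gamma^\perp)$ the smallest distribution along $\gamma$ which contains the horizontal vectors orthogonal to $\dot\gamma$ and is invariant under the flow of the control. By [AOP, JR1], $\gamma$ is a *normal sub-Riemannian extremal* (NSRE) exactly when $\dot\gamma$ avoids this distribution. Jóźwikowski and Respondek [JR2] deduced directly from this transversality that short arcs of NSREs are minimizing.

For any other curve the velocity does enter $F_\bullet(\dot\gamma^\perp)$, but it may do so early or late. Repeated differentiation along the flow produces a flag $\mathcal F^1\subset\mathcal F^2\subset\dots$ inside this distribution. We call the last index $m$ with $\dot\gamma(0)\notin\mathcal F^m$ the *order* of $\gamma$. The failure of minimality is measured by the *defect*
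$$\delta(t):=t-d(\gamma(0),\gamma(t)),\qquad t>0 .$$
This suggests the question

$$\text{What does the way in which $\dot\gamma$ enters $F_\bullet(\dot\gamma^\perp)$ say about the defect?}\tag{Q}$$

Our answer is Theorem 2.3. For a generic curve it reads
$$\delta(t)=\Gamma_m\,|\kappa|^2\,t^{2m+1}+O(t^{2m+2}),\qquad \Gamma_m:=\frac{(m!)^2}{2\,(2m)!\,(2m+1)!},\tag{1.1}$$
where the *curvature* $\kappa\neq0$ is the rate at which $\dot\gamma$ enters $\mathcal F^{m+1}$. The generic order depends only on the distribution and the point. In rank two it is $\dim Q-1$, so the defect of one generic curve reveals the dimension of the manifold $Q$.

Two cases of (1.1) are known. The first is the classical Riemannian formula, with $\Gamma_1=1/24$. The second, with $\Gamma_2=1/1440$, is due to Kohli [Koh] for the Heisenberg group and to Barilari and Kohli [BK] for three-dimensional contact manifolds. The latter paper also reports preliminary results from Kohli's thesis on contact manifolds of higher dimension. These proofs rest on an explicit formula for the distance or on its smoothness off the cut locus. We know of no earlier expansion of this kind beyond the Riemannian and contact cases. The proof of (1.1) given here needs no information on the cut locus or on abnormal minimizers.

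**Outline of the proof.** A curve has order at least $m$ when it satisfies the Lagrange multiplier rule up to a residual $O(s^m)$. Inserting this residual into the energy comparison of [JR2] bounds the defect from above. Minimizing the residual is a least-squares problem for polynomials, which produces $\Gamma_m$ and suggests a competitor.

The difficulty is that this competitor misses the end-point by a quadratic error. The linearized system may need far more than $m$ derivatives to reach the direction of the error, or may never reach it. Correcting the error can then cost more than was gained, and Proposition 2.6 shows that this does happen.

Under the constant-rank condition we avoid the correction by bending the straight homotopy of controls used in [JR2]. We write down a vector field on the space of controls which is exactly tangent to the fibres of the end-point map. It loses derivatives, so we do not integrate it. However, each Picard iteration gains a power of $t$, and finitely many iterations suffice.

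Several tools are borrowed. The flag $\mathcal D^j$ below and the notion of ampleness come from Agrachev, Barilari and Rizzi [ABR]. Turning pointwise linear relations into differential operators is a device familiar from Gromov [Gro] and Coron [Cor]. Lemma A.3 is a form of the genericity of nonsingular controls [Son, Cor]. The upper estimate in Proposition 2.6 adapts an argument of Liu and Sussmann [LS].

**Organization of the paper.** Section 2 defines the order and the curvature and states the results. Section 3 proves the main theorem. Section 4 treats its consequences and examples. Three technical lemmata are proved in Appendix A.

**Notation and conventions.** Smooth means $C^\infty$. The Euclidean norm and product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and those of $L^2[0,t]$ are $\|\cdot\|$ and $(\cdot,\cdot)$. In a chart we identify vectors with covectors. Asymptotic statements refer to $t\to0^+$. Positive constants $c,C$ may depend on the structure and the curve, but not on $t$. We write $f\asymp g$ if $cg\le f\le Cg$ for small $t$.

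## 2. Order and curvature of a horizontal curve

**The setting.** Let $(Q,\mathcal D,g)$ be a smooth connected sub-Riemannian manifold of dimension $n$, with $\mathcal D$ bracket-generating of rank $k\ge2$. Let $\gamma$ be a smooth unit-speed horizontal curve on an open interval containing $0$, and put $q_0=\gamma(0)$.

Near $q_0$ fix a chart and an orthonormal frame, viewed as an $n\times k$ matrix $X(q)$, and write $X_v=Xv$. A control $v(s)$ has a trajectory $\gamma_v$ starting at $q_0$, and a flow $F^v_s$ from time $0$ to time $s$. Put
$$B_v(s):=(T_{q_0}F^v_s)^{-1}X(\gamma_v(s)):\mathbb R^k\to T_{q_0}Q .$$
Let $u$ be the control of $\gamma$, so that $|u|=1$, and abbreviate $B=B_u$, $F_s=F_s^u$. For $w\in\mathbb R^k$ we have
$$\dot B_v(s)w=(TF^v_s)^{-1}[X_{v(s)},X_w](\gamma_v(s)),\qquad\text{and in particular}\qquad \dot Bu=0 .\tag{2.1}$$

For $\lambda\in T^*_{q_0}Q$ define the *residual* $r_\lambda:=u-B^*\lambda$. The curve is an NSRE when $r_\lambda\equiv0$ for some $\lambda$; this is the Lagrange multiplier rule. Since $\dot u\perp u$, for every $\lambda$ and every $w(s)\perp u(s)$ we have
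$$\langle r_\lambda,w\rangle=-\lambda(Bw),\qquad \langle r_\lambda,u\rangle=1-\lambda(Bu),\qquad \tfrac{d}{ds}\langle r_\lambda,u\rangle=-\lambda(B\dot u).\tag{2.2}$$
So $\gamma$ is an NSRE if and only if $\dot\gamma(0)$ lies outside $F_\bullet(\dot\gamma^\perp)_{q_0}=\operatorname{span}\{B(s)w: w\perp u(s)\}$.

**Order and curvature.** For $j\ge0$ set
$$\mathcal F^j:=\operatorname{span}\{(Bw)^{(i)}(0):\ i<j,\ w\text{ smooth},\ w(s)\perp u(s)\},$$
$$\mathcal D^j:=\sum_{i<j}\operatorname{im}B^{(i)}(0),\qquad N_j:=\{w\in\mathbb R^k:\ B^{(j)}(0)w\in\mathcal D^j\}.$$
Thus $N_0=0$ and $\dim\mathcal D^{j+1}-\dim\mathcal D^j=k-\dim N_j$. Differentiating $\dot Bu=0$ gives, for $j\geq1$,
$$u(0)\in N_j,\qquad \mathcal D^j=\mathcal F^j+\mathbb R\dot\gamma(0).$$
A covector $\mu$ annihilates $\mathcal D^j$ if and only if $B^*\mu=O(s^j)$, and by duality
$$N_j^\perp=\{B^{(j)}(0)^*\mu:\ \mu\in(\mathcal D^j)^\perp\}.\tag{2.3}$$
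The *order* of $\gamma$ at time $0$ is
$$m:=\sup\{j:\dot\gamma(0)\notin\mathcal F^j\}\in\{1,2,\dots,\infty\}.$$
The curve is *ample* at time $0$ if $\mathcal D^h=T_{q_0}Q$ for some $h$.

**Lemma 2.1.** *For $j\geq 1$, there is a $\lambda$ with $r_\lambda=O(s^j)$ if and only if $j\le m$. If $m<\infty$, exactly one vector $\kappa\in N_m$ has the form $r_\lambda^{(m)}(0)$ with $r_\lambda=O(s^m)$. It is nonzero and orthogonal to $u(0)$.*

*Proof.* By (2.2), $r_\lambda=O(s^j)$ if and only if $\lambda$ annihilates $\mathcal F^j$ and $\lambda(\dot\gamma(0))=1$. In that case $\langle r_\lambda,u\rangle=O(s^{j+1})$. This gives the first claim and the orthogonality. By (2.3), the vectors $r^{(m)}_\lambda(0)$ with $r_\lambda=O(s^m)$ fill an affine space parallel to $N_m^\perp$. It meets $N_m$ in one point, and it misses $0$ because $m$ is maximal. ∎

We call $\kappa$ the *curvature* of $\gamma$ at time $0$. By (2.2) it is characterized by
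$$(Bw)^{(m)}(0)\equiv-\langle\kappa,w(0)\rangle\,\dot\gamma(0)\pmod{\mathcal F^m}\qquad\text{for }w\perp u,\ w(0)\in N_m .\tag{2.4}$$

These notions do not depend on the frame. Indeed, a change of frame alters the field $X_{u(s)}$ by a horizontal field which vanishes at $\gamma(s)$. Differentiation along the flow therefore changes by a linear map with values in $\mathcal D$. If both frames are orthonormal, both fields have unit length, and the values lie in $\dot\gamma^\perp$. By induction, $\mathcal D^j$ and $X(q_0)N_j$ are the same in all frames, while $\mathcal F^j$, $m$ and $X_\kappa(q_0)$ are the same in all orthonormal frames.

**Regular curves.** Let $z=(q,v_0,v_1,\dots)$ be coordinates for a point together with a jet of a control. Define
$$\mathcal LY:=[X_{v_0},Y]+\sum_{l\ge0}v_{l+1}\cdot\partial_{v_l}Y,\qquad \mathcal B_i:=\mathcal L^iX ,$$
where $\mathcal L$ acts column by column. Then $\mathcal B_i$ is smooth in $q$ and polynomial in $v_0,\dots,v_{i-1}$. For every smooth control $v$,
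$$B_v^{(i)}(s)=(TF^v_s)^{-1}\,\mathcal B_i\big(\gamma_v(s),v(s),\dots,v^{(i-1)}(s)\big).\tag{2.5}$$
Put $R_j(z):=\operatorname{rank}(\mathcal B_0,\dots,\mathcal B_{j-1})(z)$. At the jet of $\gamma$ this is $\dim \mathcal D^j$.

**Definition 2.2.** A curve of finite order $m$ is *regular* at time $0$ if $R_1,\dots,R_{m+1}$ are constant near $z_0:=(q_0,u(0),\dots,u^{(m-1)}(0))$.

Regularity does not require ampleness. On contact manifolds, and more generally for fat distributions, it is automatic, since $R_j=n$ whenever $j\ge2$ and $v_0\ne0$.

Suppose $\gamma$ is regular, $j\le m$ and $w\in N_j$. The kernel of $(\mathcal B_0,\dots,\mathcal B_j)$ is a smooth vector bundle near $z_0$. Hence there are smooth $\mathbb R^k$-valued functions $b_0,\dots,b_j$ near $z_0$ with
$$\sum_{i=0}^j\mathcal B_i(z)\,b_i(z)=0,\qquad b_j(z_0)=w .\tag{2.6}$$
Differentiating this relation along $\gamma$ gives $w\in N_{j+1}$. So $N_0\subset N_1\subset\dots\subset N_m$, and there is an orthogonal decomposition
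$$\kappa=\kappa_1+\dots+\kappa_m,\qquad \kappa_j\in N_j\cap N_{j-1}^\perp .$$

**The defect.** The main result is the following.

**Theorem 2.3.** *Let $\gamma$ be a smooth unit-speed horizontal curve of order $m$ at time $0$.*

*(a) We have $\delta(t)=O(t^{2j+1})$ for every integer $1\le j\le m$.*

*(b) If $m<\infty$ and $\gamma$ is regular at time $0$, then*
$$\delta(t)=\frac{t^{2m+1}}{2(2m+1)}\sum_{j=1}^m\left(\frac{m!}{(m-j)!\,(m+j)!}\right)^2|\kappa_j|^2+O(t^{2m+2}).$$

*(c) If $m<\infty$ and $\mathcal D+[\mathcal D,\mathcal D]=TQ$ at $q_0$, then $\delta(t)\asymp t^{2m+1}$.*

*(d) If $m<\infty$ and $\mathcal D^h=T_{q_0}Q$, then $\delta(t)\ge c\,t^{\max\{2m+1,\;m+h-1\}}$ for small $t$.*

When $\kappa=\kappa_m$, part (b) is formula (1.1).

**Corollary 2.4 (Generic curves).** *There is an open dense set of $n$-jets of unit-speed horizontal curves on which (1.1) holds with $\kappa\ne0$. On this set the order depends only on $\mathcal D$ and $q_0$, and $m\le\frac{n-1}{k-1}$. If $k=2$, then $m=n-1$.*

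**Corollary 2.5 (A metric test for normality).** *A smooth unit-speed horizontal curve which is ample at every time is an NSRE if and only if*
$$t-d(\gamma(s),\gamma(s+t))=o\big(t^{2(n-k)+3}\big)\qquad\text{for every }s .$$
*For no pair $2\le k\le n$ can $o$ be replaced by $O$.*

For non-regular curves the order need not determine the exponent.

**Proposition 2.6.** *For every rational $\beta\ge3$ there is an analytic rank-three structure on $\mathbb R^4$ with an analytic curve of order $1$ such that $\delta(t)\asymp t^\beta$. There is an analytic rank-three structure on $\mathbb R^7$ with an ample analytic curve of order $1$ such that $\delta(t)\asymp t^{11/3}$.*

## 3. A homotopy along the fibres of the end-point map

**Energy and residual.** Write $E_t(v):=\gamma_v(t)$. Its differential is $\eta\mapsto TF^v_t\int_0^tB_v\eta\,ds$. By Lemma A.1, for small $t$ and $\|\eta\|\le2\sqrt t$,
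$$(TF_t)^{-1}\big(E_t(u+\eta)-\gamma(t)\big)=\int_0^tB\eta\,ds+\mathcal R_t(\eta),\qquad |\mathcal R_t(\eta)|\le C_0\,t\,\|\eta\|^2 .\tag{3.1}$$
Since $\|u\|^2=t$ and $(u,\eta)=(r_\lambda,\eta)+\lambda(\int_0^t B\eta)$, it follows that for every $\lambda$
$$\Big|\,\|u+\eta\|^2-t-2(r_\lambda,\eta)-\|\eta\|^2\Big|\le C|\lambda|\Big(t\|\eta\|^2+|E_t(u+\eta)-\gamma(t)|\Big).\tag{3.2}$$
We shall also use
$$d(q_0,E_t(v))\le\sqrt t\,\|v\|\le\tfrac12\big(t+\|v\|^2\big).\tag{3.3}$$

**Lemma 3.1.** *If the covectors $\lambda_t$ are bounded and $\|r_{\lambda_t}\|=O(t^{3/2})$, then $\delta(t)\le\frac12(1+O(t))\|r_{\lambda_t}\|^2$.*

*Proof.* Take a horizontal curve of length $\ell\le t$ from $q_0$ to $\gamma(t)$. For small $t$ it stays in the chart. Parametrize it with constant speed on $[0,t]$ and call its control $u+\eta$. Then $\|u+\eta\|^2=\ell^2/t$ and $\|\eta\|\le2\sqrt t$. By (3.2),
$$t-\ell^2/t\le2\|r_{\lambda_t}\|\,\|\eta\|-(1-Ct)\|\eta\|^2\le\frac{\|r_{\lambda_t}\|^2}{1-Ct}.$$
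Letting $\ell$ tend to the distance gives $\delta\,(2-\delta/t)\le(1+O(t))\|r_{\lambda_t}\|^2$. As $\delta\le t$, this first yields $\delta=O(t^3)$, and then the assertion. ∎

**The optimal residual.** In this paragraph and the next, $\gamma$ is regular of finite order $m$. For $1\le j\le m$ let $p_j(\sigma)$ be $\sigma^m/m!$ minus its $L^2[0,1]$-projection onto the polynomials of degree less than $j$. The classical Gram determinant formula gives
$$\int_0^1p_j^2\,d\sigma=\frac1{(m!)^2(2m+1)}\prod_{i=0}^{j-1}\Big(\frac{m-i}{m+i+1}\Big)^2=\frac1{2m+1}\left(\frac{m!}{(m-j)!\,(m+j)!}\right)^2 .$$
Put
$$\rho:=\sum_{j=1}^mp_j\,\kappa_j,\qquad K:=\tfrac12\int_0^1|\rho|^2\,d\sigma .$$
The $\kappa_j$ are orthogonal, so $K$ is the coefficient of $t^{2m+1}$ in Theorem 2.3(b).

**Lemma 3.2.** *There are bounded covectors $\lambda_t$ such that $r_{\lambda_t}(t\sigma)=t^m(\rho(\sigma)+O(t))$, uniformly for $\sigma\in[0,1]$.*

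*Proof.* Write $\rho(\sigma)=\kappa\,\sigma^m/m!-\sum_{i<m}a_i\,\sigma^i/i!$. Each $a_i$ is a combination of the $\kappa_j$ with $j>i$, so $a_i\in N_i^\perp$. By (2.3) there is a covector $\mu_i$ with $B^*\mu_i=a_is^i/i!+O(s^{i+1})$. By Lemma 2.1 there is a $\lambda$ with $r_\lambda=\kappa s^m/m!+O(s^{m+1})$. Take $\lambda_t=\lambda+\sum_{i<m}t^{m-i}\mu_i$. ∎

**Construction of the homotopy.** The next lemma shows that the optimal residual can be subtracted from the control at almost no cost to the end-point.

**Lemma 3.3.** *For every $L$ and all small $t$ there is a smooth $\eta_t$ such that, uniformly for $\sigma\in[0,1]$,*
$$\eta_t(t\sigma)=-t^m(\rho(\sigma)+O(t)),\qquad E_t(u+\eta_t)=\gamma(t)+O(t^L).$$

*Proof.* For $1\le j\le m$ choose functions $b^j_0,\dots,b^j_j$ as in (2.6), with $b^j_j(z_0)=\kappa_j$. Define
$$\phi_j(\sigma):=(-1)^j\int_0^\sigma\frac{(\sigma-\tau)^{j-1}}{(j-1)!}\,p_j(\tau)\,d\tau .$$
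Then $(-\partial_\sigma)^j\phi_j=p_j$. The derivatives of $\phi_j$ of orders $0,\dots,j-1$ vanish at $0$. They also vanish at $1$, since $p_j$ is orthogonal to the polynomials of degree less than $j$.

To $w\in C^\infty([0,1],\mathbb R^k)$ associate the control $v_w(s):=u(s)+t^mw(s/t)$. Its jet at time $t\sigma$ is
$$z_w(\sigma)=\Big(\gamma_{v_w}(t\sigma),\ \big(u^{(i)}(t\sigma)+t^{m-i}w^{(i)}(\sigma)\big)_{0\le i<m}\Big).$$
For $w$ in a bounded subset of $C^\infty$ and $t$ small, this jet stays near $z_0$. So we may define
$$G_t(w):=-\sum_{j=1}^m\sum_{i=0}^jt^{j-i}(-\partial_\sigma)^i\big[\phi_j\;b^j_i(z_w)\big].$$
Integrate by parts. The boundary terms vanish, and (2.5) and (2.6) give
$$\int_0^1B_{v_w}(t\sigma)\,G_t(w)(\sigma)\,d\sigma=-\sum_{j=1}^mt^j\int_0^1\phi_j(\sigma)\sum_{i=0}^jB^{(i)}_{v_w}(t\sigma)\,b^j_i(z_w(\sigma))\,d\sigma=0 .\tag{3.4}$$
Thus $G_t$ is tangent to the fibres of $w\mapsto E_t(v_w)$. By Lemma A.2, on bounded subsets of $C^\infty$ and for every $l$,
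$$\|G_t(w)+\rho\|_{C^l}\le C_l\,t,\qquad \|G_t(w)-G_t(\tilde w)\|_{C^l}\le C_l\,t\,\|w-\tilde w\|_{C^{l+2m}} .\tag{3.5}$$

Starting from the straight homotopy, define for $a\in[0,1]$
$$w_0(a):=-a\rho,\qquad w_{\nu+1}(a):=\int_0^aG_t(w_\nu(a'))\,da' .$$
Induction on $\nu$ with (3.5) shows that $w_\nu$ is defined for small $t$, and that
$$w_\nu(a)=-a\rho+O(t),\qquad w_{\nu+1}(a)-w_\nu(a)=O(t^{\nu+1})$$
in every $C^l$, uniformly in $a$. For $w:=w_{L+1}$ we obtain
$$\partial_aw-G_t(w)=G_t(w_L)-G_t(w_{L+1})=O(t^{L+2}).$$
Together with (3.4), this gives $\partial_aE_t(v_{w(a)})=O(t^L)$. Since $w(0)=0$, the function $\eta_t(s):=t^mw(1)(s/t)$ has both properties. ∎

**Curves which are not regular.** Here we only have a first-order direction of descent.

**Lemma 3.4.** *Let $m<M<\infty$, and let $P$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal D^M$. Put $A_t\eta:=P\int_0^tB\eta\,ds$, and let $\pi_t$ be the orthogonal projection of $u$ onto $\ker A_t$. Then $\|\pi_t\|\ge c\,t^{m+1/2}$ for small $t$.*

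*Proof.* We have $\|\pi_t\|=\min_{\lambda\in\mathcal D^M}\|r_\lambda\|$. Put $J_i=|r_\lambda^{(i)}(0)|$.

By Lemma 2.1, the affine map $\lambda\mapsto(r^{(i)}_\lambda(0))_{i\le m}$ misses $0$, so $\sum_{i\le m}J_i\ge c$. The linear part of $\lambda\mapsto(r^{(i)}_\lambda(0))_{i<M}$ is injective on $\mathcal D^M$. These two facts give $\sum_{i<M}J_i\ge c(1+|\lambda|)$.

By Taylor's formula and the equivalence of norms on polynomials of degree less than $M$,
$$\|r_\lambda\|\ge c\sqrt t\sum_{i<M}t^iJ_i-C(1+|\lambda|)\,t^{M+1/2}.$$
The last term is at most $Ct$ times the first, uniformly in $\lambda$. The first is at least $c\,t^{m+1/2}$. ∎

**Proof of Theorem 2.3.** (a) Apply Lemma 3.1 to a fixed $\lambda$ with $r_\lambda=O(s^j)$.

(b) Lemmata 3.1 and 3.2 give $\delta(t)\le Kt^{2m+1}+O(t^{2m+2})$.

For the converse, recall that bracket generation implies $d(q,q')\le C|q-q'|^\theta$ near $q_0$ for some $0<\theta\le1$ [NSW]. Take $\eta_t$ from Lemma 3.3 with $\theta L\ge2m+2$. Then (3.2), with $\lambda_t$ from Lemma 3.2, gives
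$$\|u+\eta_t\|^2=t-4Kt^{2m+1}+2Kt^{2m+1}+O(t^{2m+2}).$$
By (3.3) and the triangle inequality,
$$d(q_0,\gamma(t))\le t-Kt^{2m+1}+O(t^{2m+2})+O(t^{\theta L}),$$
which is the required bound.

(c) On a complete manifold with $\mathcal D+[\mathcal D,\mathcal D]=TQ$, the function $d^2$ is locally Lipschitz in charts [AL, Corollary 6.2]. This applies near $q_0$: restrict to a neighbourhood of step two, and make it complete by a conformal factor equal to $1$ near $q_0$.

Use Lemma 3.4 with $M=m+2$, and put $\eta=-a\pi_t/\|\pi_t\|$ with $a=\varepsilon t^{m+1/2}$. Then $\|u+\eta\|^2=t-2a\|\pi_t\|+a^2$. Since $B-PB=O(s^M)$, formula (3.1) gives
$$|E_t(u+\eta)-\gamma(t)|\le C(at^{M+1/2}+ta^2)=C(\varepsilon t+\varepsilon^2)\,t^{2m+2}.$$
By (3.3) and the Lipschitz property,
$$d(q_0,\gamma(t))^2\le t^2-\varepsilon\,(2c-C\varepsilon-Ct)\,t^{2m+2}.$$
For a small fixed $\varepsilon$ this yields $\delta(t)\ge c\,t^{2m+1}$. The upper bound is (a).

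(d) Use Lemma 3.4 with $M=\max\{h,m+1\}$, so that $P$ is the identity. The Taylor argument in its proof also gives $\|B^*\mu\|\ge c\,t^{h-1/2}|\mu|$ for all $\mu$. Hence $A_t$ has a linear right inverse $A_t^+$ of norm at most $Ct^{1/2-h}$. Put
$$a=\varepsilon\,t^{\max\{m+1/2,\;h-3/2\}},\qquad \eta(y)=-a\,\pi_t/\|\pi_t\|+A_t^+y\qquad\text{for }|y|\le4C_0ta^2 .$$
Then $\|A^+_ty\|\le C\varepsilon a\le a$ for small $\varepsilon$. So the continuous map $y\mapsto-\mathcal R_t(\eta(y))$ sends this ball into itself, and Brouwer's theorem gives a fixed point. By (3.1), the corresponding $\eta$ satisfies $E_t(u+\eta)=\gamma(t)$.

Fix $\lambda$ with $r_\lambda=O(s^m)$. As $(r_\lambda,\pi_t)=\|\pi_t\|^2$, inequality (3.2) gives
$$\|u+\eta\|^2-t\le-2a\|\pi_t\|+2\|r_\lambda\|\,\|A^+_ty\|+Ca^2\le-(2c-C\varepsilon)\,a\,t^{m+1/2}.$$
Fix a small $\varepsilon$ and apply (3.3). ∎

## 4. Consequences and examples

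**Proof of Corollary 2.4.** The ranks $R_j$ are lower semicontinuous and invariant under reparametrization. Hence $R_1,\dots,R_n$ are locally constant, among all jets, near each point of an open dense set $\mathcal U$ of unit-speed jets. Since minors are polynomial in the $v_i$, on $\mathcal U$ each $R_j$ equals its maximum over the base point. This maximum depends only on $\mathcal D$ and the point.

On $\mathcal U$ let $m_0$ be the least $j\ge1$ with $R_{j+1}-R_j<k-1$. Then $R_{m_0}=1+m_0(k-1)\le n$. If $k=2$, then $R_{m_0+1}=R_{m_0}$, and Lemma A.3 gives $m_0=n-1$.

For $1\le j<m_0$ we have $N_j=\mathbb Ru(0)$. So $m\ge m_0$ by Lemma 2.1, and $\kappa=\kappa_m$ whenever $m=m_0$.

Since $\dim N_{m_0}\ge2$, there is a relation $\sum_{i\le m_0}B^{(i)}(0)b_i=0$ with $0\ne b_{m_0}\perp u(0)$. Locally on $\mathcal U$ it can be chosen to depend smoothly on $q_0,u(0),\dots,u^{(m_0-1)}(0)$ only. For every $\lambda$,
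$$\sum_{i\le m_0}\langle u^{(i)}(0),b_i\rangle=\sum_{i\le m_0}\langle r_\lambda^{(i)}(0),b_i\rangle .\tag{4.1}$$
If $m>m_0$, the right side vanishes for a suitable $\lambda$. The left side is a nonconstant affine function of the component of $u^{(m_0)}(0)$ orthogonal to $u(0)$, and this component is free. So the left side is nonzero on an open dense set. There $m=m_0$, the curve is regular, and Theorem 2.3(b) gives (1.1). ∎

**Two computations.** First let $k=2$. Let $w(s)$ be a unit normal to $u(s)$, and put $e=Bw$. Suppose that $\dot\gamma(0),e(0),\dots,e^{(n-2)}(0)$ is a basis of $T_{q_0}Q$. Then each $R_j$ takes its largest possible value $\min\{j+1,n\}$, so it is locally constant. By (2.4) and Theorem 2.3,
$$\delta(t)=\Gamma_{n-1}\left(\frac{\det(e,\dot e,\dots,e^{(n-1)})(0)}{\det(\dot\gamma,e,\dots,e^{(n-2)})(0)}\right)^2t^{2n-1}+O(t^{2n}).$$
If the numerator vanishes, this follows from part (a). For $n=3$ and a contact structure we recover the expansion of [Koh, BK]. For Engel structures the leading term is $|\kappa|^2t^7/201600$.

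Next consider the free step-two Carnot group $\mathbb R^k\times\Lambda^2\mathbb R^k$, where $\dot B(s)w=(0,u(s)\wedge w)$. If $\dot u(0)\ne0$, then $R_2$ and $R_3$ are locally constant, $N_1=\mathbb Ru(0)$ and $N_2=\operatorname{span}\{u(0),\dot u(0)\}$. Apply (4.1) to the relation $\ddot B(0)\dot u(0)=0$. In every rank this gives
$$\delta(t)=\frac1{1440}\Big(\frac{d}{ds}\Big|_{s=0}|\dot u(s)|\Big)^2t^5+O(t^6).$$
Here a generic curve has $m=2$, while $\mathcal D^h$ fills the tangent space only for $h\ge k$. So for $k\geq5$ the fixed point argument behind part (d) does not even give the right exponent.

**Proof of Corollary 2.5.** For an NSRE the defect vanishes for small $t$, by [JR2] or by Lemma 3.1.

Conversely, assume the stated decay, and work on a subinterval where $B$ is defined. Let $\mathcal F^j(s)$ and $\mathcal D^j(s)$ be the flags formed from derivatives at time $s$. Up to the map $TF_s$, they are the flags of $\gamma$ at time $s$. Their dimensions for $j\le n+1$ are locally constant on an open dense set of times. Let $I$ be a component of this set.

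If two consecutive terms of either flag agree on $I$, they form a subbundle closed under differentiation. This is a constant subspace, and the flag is stationary from then on. So both flags grow strictly until they stop. Since $\dim\mathcal D^1=k$ and $\dim\mathcal F^1=k-1$, on $I$ we may take $h\le n-k+1$, and a finite order satisfies $m\le n-k+1$.

By Theorem 2.3(d), a finite order would give a defect of at least $c\,t^{2(n-k)+3}$. Hence $m=\infty$ on $I$. The final term of the flag $\mathcal F^j$ is then a constant subspace which contains $B(s)w$ for all $w\perp u(s)$ and avoids $B(s)u(s)$. By (2.2), some residual $r_{\lambda_I}$ vanishes on $I$.

Now fix any time $s_0$, and an $h$ such that $\mathcal D^h(s_0)$ is the whole space. Near $s_0$ the system $B^{(i)}(s)^*\lambda=u^{(i)}(s)$, $i<h$, has a unique least-squares solution $\lambda(s)$, which is smooth in $s$. It equals $\lambda_I$ on each $I$. So its derivative vanishes on a dense set, and it is constant. Thus $\gamma$ is normal near $s_0$. Ampleness makes these local normal lifts unique, so they patch together.

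For sharpness, take a bracket-generating rank-two manifold of dimension $n-k+2$, and in it a short arc whose jets lie in the set constructed for Corollary 2.4. View the arc in the product with Euclidean $\mathbb R^{k-2}$. It is ample, and its defect is $\asymp t^{2(n-k)+3}$ at every time. ∎

**Proof of Proposition 2.6.** Fix integers $l\geq1$, $p\ge2$ even, and $1\le\nu<2p$, such that
$$\alpha:=\frac{2l\nu}{2p-\nu}\ge2 .$$
On $\mathbb R^{l+3}$ with coordinates $(x,y,\xi_1,\dots,\xi_l,\zeta)$ take the bracket-generating orthonormal frame
$$X_1=\partial_x,\qquad X_2=\partial_{\xi_1},\qquad X_3=e^x\Big(\partial_y+\sum_{i<l}\xi_i\,\partial_{\xi_{i+1}}+(x^p-\xi_l^\nu)\,\partial_\zeta\Big).$$
Let $\gamma$ be the $y$-axis. Along it $[X_3,X_1]=-X_3$, so $m=1$. We claim that $\delta(t)\asymp t^{1+\alpha}$.

The claim implies the proposition. For $l=1$ and $p\le\nu<2p$, the number $\alpha$ takes every rational value $\ge2$. For $(l,p,\nu)=(4,2,1)$ we have $\alpha=8/3$. In this case $\gamma$ is ample, since iterated brackets of $X_3$ with $X_2$ give $\partial_{\xi_2},\partial_{\xi_3},\partial_{\xi_4},\partial_\zeta$ along $\gamma$, up to sign.

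*Lower bound.* Fix a nonzero smooth $f\ge0$ with compact support in $(0,1)$. Consider the horizontal graph over $y\in[0,t]$ with
$$x=af(y/t),\qquad \xi_l=bt^{l-1}f(y/t),\qquad \xi_1=bf^{(l-1)}(y/t).$$
Choose $b>0$ so that $a^p\int f^p=(bt^{l-1})^\nu\int f^\nu$. Then the curve ends at $\gamma(t)$. Its length is
$$\int_0^t\big(e^{-2x}+(x')^2+(\xi_1')^2\big)^{1/2}dy\le t-c\,at+C(a^2+b^2)/t .$$
For $a=\varepsilon t^\alpha$ we have $a^2/t\le\varepsilon at$ and $b^2/t=C\varepsilon^{2p/\nu-1}at$. A small fixed $\varepsilon$ gives $\delta(t)\ge c\,t^{1+\alpha}$.

*Upper bound.* Consider a unit-speed curve from $\gamma(0)$ to $\gamma(t)$, of length $\ell<t$ and with control $(\dot x,\dot\xi_1,v)$. Put
$$S=\int|x|,\qquad W=\int(1-v),\qquad a=\max|x|\le t .$$
From $t=\int e^xv\le\int v+2S$ we get
$$(t-\ell)+W\le2S\le2at .\tag{4.2}$$
In particular $a>0$. Moreover $\int(\dot x^2+\dot\xi_1^2)=\int(1-v^2)\le2W$. Hence $W>0$ and $|\xi_1|\le2\sqrt{St}$, and so $|\xi_l|\le Ct^{l-1}\sqrt{St}$. The coordinate $\zeta$ returns to $0$, which gives
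$$\int x^pe^x=\int x^pe^x(1-v)+\int\xi_l^\nu e^xv\le Ca^pW+Ct\big(t^{l-1}\sqrt{St}\big)^\nu .$$

By the Cauchy–Schwarz inequality, $|x|\ge a/2$ on an interval of length at least $a^2/(8W)$. With (4.2) this gives
$$a^pW\le C\,(W/a)^2\int x^p\le Ct^2\int x^p,$$
so this term can be absorbed on the left. Hölder's inequality now yields
$$(S/t)^p\le C\big(t^l\sqrt{S/t}\big)^\nu,$$
that is, $S\le Ct^{1+\alpha}$. By (4.2), $t-\ell\le Ct^{1+\alpha}$. ∎

## Appendix A. Technical results

**The quadratic remainder.** The following estimate is essentially contained in [JR2, Section 3]. We include the short proof.

**Lemma A.1.** *Formula (3.1) holds for small $t$ and $\|\eta\|\le2\sqrt t$.*

*Proof.* The trajectory of $u+\eta$ has length at most $3t$, so it stays in a fixed compact convex part of the chart. For $y=\gamma_{u+\eta}-\gamma$ we have $|\dot y|\le C(|y|+|\eta|)$. Grönwall's inequality gives $|y|\le C\sqrt t\,\|\eta\|$. By Taylor's formula,
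$$\dot y=DX_{u}(\gamma)\,y+X(\gamma)\eta+O\big(|y|^2+|y||\eta|\big).$$
The error term has integral $O(t\|\eta\|^2)$. Variation of constants gives (3.1). ∎

**Estimates for $G_t$.**

**Lemma A.2.** *On every bounded subset of $C^\infty([0,1],\mathbb R^k)$, the estimates (3.5) hold for small $t$.*

*Proof.* We first show that
$$\|z_w-z_0\|_{C^l}\le C_l\,t,\qquad \|z_w-z_{\tilde w}\|_{C^l}\le C_l\,t\,\|w-\tilde w\|_{C^{l+m}} .$$
For the control components this follows from their explicit form, because $m-i\ge1$. The position component solves
$$\partial_\sigma q=t\,X(q)\big(u(t\sigma)+t^mw(\sigma)\big),\qquad q(0)=q_0 .$$
For it, the case $l=0$ is Grönwall's inequality, and the other cases follow by differentiating the equation.

By the chain rule and the mean value formula, the same bounds hold for $b^j_i(z_w)-b^j_i(z_0)$ and for $b^j_i(z_w)-b^j_i(z_{\tilde w})$. The definition of $G_t$ applies at most $m$ further derivatives, which gives the second estimate in (3.5). The terms with $i<j$ carry a factor $t$, and those with $i=j$ equal $-p_j\kappa_j+O(t)$. This gives the first. ∎

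**Growth of the generic flag.**

**Lemma A.3.** *If $j\ge1$ and $R_j=R_{j+1}$ is constant on a nonempty open set of jets, then $R_j=n$ there.*

*Proof.* On this set let $\mathcal M$ be the module of smooth vector functions, depending on finitely many jet variables, with values in $\Delta:=\sum_{i<j}\operatorname{im}\mathcal B_i$. It is locally generated by the columns of $\mathcal B_0,\dots,\mathcal B_{j-1}$. The hypothesis and the Leibniz rule give $\mathcal L\mathcal M\subset\mathcal M$.

For large $l$ the space $\Delta$ does not depend on $v_l$, so $\partial_{v_l}$ preserves $\mathcal M$. We have the commutation relations
$$[\partial_{v_{l+1}},\mathcal L]=\partial_{v_l},\qquad [\partial_{v_0^i},\mathcal L]=[X_i,\,\cdot\,].$$
By downward induction on $l$, every $\partial_{v_l}$ preserves $\mathcal M$, and hence so does every $[X_i,\cdot\,]$. Since $X_1,\dots,X_k\in\mathcal M$, all their iterated brackets take values in $\Delta$. Thus $\Delta=\mathbb R^n$. ∎
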